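# ORACLE APPROXIMATION OF INTERMEDIATE EUCLIDEAN RADII: WHERE RANDOMIZATION HELPS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits determined the best factor within which the diameter, width, circumradius and inradius of a convex body in Euclidean $n$-space can be approximated in oracle-polynomial time. It is $\Theta(\sqrt{n/\log n})$, with or without randomization. These measurements are the end terms of sequences of radii indexed by a dimension $j$. We determine the best factor, up to logarithms, for every term of four such sequences. The algorithms work in the real-arithmetic oracle model, and the lower bounds count only oracle calls.

The inner and outer $j$-radii of an arbitrary body can be approximated deterministically within $O(\sqrt n)$, and randomized algorithms cannot do better than $\Omega(\sqrt{n/\log n})$.

For the Gelfand widths, which measure the least diameter of $j$-dimensional sections, and for their duals, *randomization gains a power of the dimension*. Up to logarithms, the best deterministic factor is $\sqrt{j(n+1-j)}$, whereas the best randomized factor is $\sqrt n$. If the section may have dimension $j-s$ instead of $j$, the randomized factor falls to $O\big(\sqrt{n/(s+1)}\,\log(2n/(s+1))\big)$, which is again optimal up to logarithms.

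## §0. Introduction

A *body* is a compact convex subset of $\mathbb R^n$, $n\ge2$, with nonempty interior. We write $R,r,d,w$ for the Euclidean circumradius, inradius, diameter and width, each taken within the flat under consideration, and $K|F$ for the orthogonal projection of $K$ on a subspace $F$. With $F$ ranging over the $j$-dimensional linear subspaces, set

$$R_j(K)=\min_F R(K|F),\qquad r_j(K)=\max_F\max_x\, r\big(K\cap(x+F)\big),$$

$$D_j(K)=\min_F\max_x\, d\big(K\cap(x+F)\big),\qquad W_j(K)=\max_F w(K|F).$$

The first two are the outer and inner $j$-radii of Gritzmann and Klee [GK92, GK93]. For successive diameters and widths such as the other two, see Betke and Henk [BH92]. If $K=-K$, then $R_j$, $r_j$ and $D_j$ are, up to indexing and normalization, the Kolmogorov, Bernstein and Gelfand widths [Pin85]. The last is the basic quantity of optimal recovery: $D_j(K)$ is the worst-case uncertainty about a point of $K$ that remains after the best $n-j$ linear measurements.

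For $j=1$ and $j=n$ these radii reduce to the four classical ones. Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits [BGK+01] settled their approximability for bodies given by an oracle, and found that random choices do not improve it. This sets them apart from the volume, where the deterministic barrier of Bárány and Füredi [BF87] was broken by the randomized algorithm of Dyer, Frieze and Kannan [DFK91]. We ask what happens between the two ends of the sequences. Table 1 gives the answer, which depends on the sequence.

*Table 1. Best approximation factors in oracle-polynomial time, for every $1\le j\le n$.*

| radii | algorithms | attained | necessary |
|---|---|---|---|
| $R_j,\ r_j$ | deterministic or randomized | $O(\sqrt n)$ | $\Omega(\sqrt{n/\log n})$ |
| $D_j,\ W_j$ | randomized | $O(\sqrt n\,\log n)$ | $\Omega(\sqrt{n/\log n})$ |
| $D_j,\ W_j$ | deterministic | $O(\sqrt{j(n+1-j)})$ | $\Omega(\sqrt{j(n+1-j)}/\log n)$ |

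Thus the conclusion of [BGK+01] extends, up to $\sqrt{\log n}$, to all the Gritzmann–Klee radii. For $D_{\lceil n/2\rceil}$ it fails by nearly a factor $\sqrt n$. Each of our algorithms also produces a subspace or a ball that attains the stated factor.

The best earlier bounds known to us for general $j$ come from ellipsoidal rounding. Apart from logarithmic gains, the method of Grötschel, Lovász and Schrijver [GLS93] yields $O(n)$ for $R_j,D_j,W_j$ and $O(n^{3/2})$ for $r_j$. Randomized rounding [KLS97] lowers the last bound to $O(n)$. For a polytope with $m$ listed vertices, Varadarajan, Venkatesh, Ye and Zhang [VVYZ07] approximate $R_j$ within $O(\sqrt{\log m})$. The trace bound behind their relaxation is used in Theorem 3.2; see also Li and Neykov [LN26].

The randomized algorithm draws on asymptotic convex geometry. Giannopoulos and Milman [GM97] estimated the diameter of a random section of proportional dimension by spherical averages. It was then shown in [GMT05, Ver06, LPT06] that a random section competes with the best section of a proportionally larger dimension. That a constant factor is possible when a fixed fraction of the dimensions may be given up is therefore essentially implicit in this work.

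The difficulty lies in giving up few dimensions, or none. If the width is read from the axes of an ellipsoid attached to $K$, and $s$ dimensions may be given up, the usual estimates lose $\sqrt{n/(s+1)}$ in both the upper and the lower bound. For $s=0$ this is no better than deterministic rounding. Our main new device is the convex program (2) below, whose primal solution yields a section and whose dual solution constrains every competing section. With it, the loss occurs only once.

The sections are arranged as follows.

1. Background. (A) Symmetry and polarity. (B) Oracles and approximation factors. (C) Tools.
2. Randomization can help! (A) Gaussian averages. (B) A randomized algorithm for sections. (C) Limits of randomized approximation.
3. Deterministic approximation. (A) Principal axes. (B) Inner radii. (C) Limits of deterministic approximation.
4. The two kinds of algorithm compared.

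## §1. Background

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $h_K$ is the support function of $K$. A 0-symmetric body $K$ has norm $\|\cdot\|_K$ and polar $K^\circ$.

**§1.A. Symmetry and polarity.** Put $\widetilde K=(K-K)/2$. For every subspace $F$,

$$\max_x d\big(K\cap(x+F)\big)=2R(\widetilde K\cap F),\qquad w(K|F)=2/R(\widetilde K^\circ\cap F).$$

Hence both $D_j$ and $W_j$ reduce to the quantity

$$\gamma_j(K)=\min_{\dim F=j}R(K\cap F)$$

for 0-symmetric $K$. For such $K$ we also have $\gamma_j(K)\le R_j(K)=1/r_j(K^\circ)$. For arbitrary $K$, Jung's theorem gives

$$R(\widetilde K|F)\le R(K|F)\le\sqrt2\,R(\widetilde K|F).$$

Only the inner radii therefore need a separate argument for nonsymmetric bodies.

**§1.B. Oracles and approximation factors.** As in Section 2 of [BGK+01], we use exact real arithmetic and a strong optimization oracle. Spectral decompositions, and Gaussian samples in the randomized case, are available as basic operations. We are given numbers $\underline r,\overline R$ such that $K$ contains a ball of radius $\underline r$ and lies in $\overline R\,\mathbb B$. *Polynomial* means polynomial in $n$ and $\log(\overline R/\underline r)$.

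We use the ellipsoid method as developed in Chapter 4 of [GLS93]. It locates an interior ball, passes between oracles for a body and for its polar, and minimizes convex functions to within $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$. A slight contraction towards an interior point makes the output exactly feasible. Every estimate below tolerates exponentially small errors in the evaluation of norms, and we suppress these errors.

Let $0\le s<j$. An algorithm approximates $\varphi_j$ *within the factor $\alpha$ with slack $s$* if its output $U$ satisfies

$$\varphi_{j-s}(K)\le U\le\alpha\,\varphi_j(K)\qquad(\varphi=R,D,\gamma),$$

$$\varphi_j(K)/\alpha\le U\le\varphi_{j-s}(K)\qquad(\varphi=r,W).$$

A randomized algorithm must achieve this with probability at least $3/4$. If no slack is mentioned then $s=0$, and $1/\alpha$ is the accuracy of [BGK+01].

**§1.C. Tools.** Let $g$ be a standard Gaussian vector. For a 0-symmetric body $K$ and an $n\times n$ matrix $A$, put

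$$\ell_K(A)=\mathbb E\|Ag\|_K .$$

This is a norm on matrices, invariant under right multiplication by orthogonal matrices. For unit vectors $u$ it satisfies $\|Au\|_K\le\sqrt{\pi/2}\,\ell_K(A)$.

PROPOSITION 1.1 (Pisier; see Chapters 2 and 3 of [Pis89]). *There is a constant $C_0\ge3$ with the following property. If a 0-symmetric body $K$ has Banach–Mazur distance at most $\delta$ from $\mathbb B$, and $\kappa=C_0\log(2\delta)$, then for every matrix $T$,*

$$\ell_K(T)\le\kappa\max\{\operatorname{tr}(T^{\mathsf T}A):\ell_{K^\circ}(A)\le1\},\tag{1}$$

*and the same holds with $K$ and $K^\circ$ interchanged.*

We call $\kappa$ *admissible* for $K$ if both inequalities hold.

PROPOSITION 1.2 (the low $M^*$-estimate of Milman, Pajor and Tomczak-Jaegermann; see [PT86, Gor88]). *There is a constant $C_1\ge1$ with the following property. Let $L$ be a 0-symmetric compact convex set in a Euclidean space of dimension greater than $b$, and let $H$ be a uniformly random subspace of codimension $b$. Then*

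$$R(L\cap H)\le C_1\,\mathbb E h_L(g)/\sqrt{b+1}$$

*always if $b=0$, and with probability at least $1-1/(100b)$ if $b\ge1$.*

The usual statement has failure probability $Ce^{-cb}$. Bounded values of $b$ are covered by $R(L)\le\sqrt{\pi/2}\,\mathbb Eh_L(g)$.

PROPOSITION 1.3 (Krein, Krasnosel'skii and Milman; see Lemma 2.c.8 of [LT77]). *If $H,W$ are subspaces of a finite-dimensional normed space and $\dim H>\dim W$, then some nonzero $x\in H$ satisfies $\operatorname{dist}(x,W)=\|x\|$.*

PROPOSITION 1.4 (Spielman and Srivastava [SS12]). *Let $Y=M^{-1}\sum_{i=1}^M y_iy_i^{\mathsf T}\ne0$. One can select, in deterministic polynomial time, $\lfloor\operatorname{tr}Y/(4\|Y\|)\rfloor$ of the $y_i$ whose Gram matrix has all eigenvalues at least $(\operatorname{tr}Y)/4$.*

## §2. Randomization can help!

**§2.A. Gaussian averages.** In this subsection all bodies are 0-symmetric. We first replace $\ell_K$ by a norm that can be evaluated.

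LEMMA 2.1. *Let $0<\varepsilon,\delta\le1/2$, and let $g_1,\dots,g_M$ be independent Gaussian vectors, where $M$ is a suitable polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. Put $\hat\ell(A)=M^{-1}\sum_i\|Ag_i\|_K$. With probability at least $1-\delta$,*

$$|\hat\ell(A)-\ell_K(A)|\le\varepsilon\,\ell_K(A)\quad\text{for all }A.$$

*Proof.* If $\ell_K(A)=1$, then $\hat\ell(A)$ is a $\sqrt{\pi/(2M)}$-Lipschitz function of $(g_1,\dots,g_M)$. It therefore differs from 1 by more than $\eta=\varepsilon/3$ with probability at most $2e^{-M\eta^2/\pi}$. Take a union bound over an $\eta$-net of the unit sphere of $\ell_K$, of size at most $(3/\eta)^{n^2}$. A seminorm that is within $\eta$ of 1 on the net is within $3\eta$ of 1 on the sphere. □

LEMMA 2.2. *If $\ell_K(T)\le1$ and $0\le b<n$, then there is a subspace $W$ with $\dim W\le b$ and*

$$C_1^{-1}\sqrt{b+1}\;T\mathbb B\subset K+W.$$

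*Proof.* The set $L=T^{\mathsf T}K^\circ$ has $\mathbb Eh_L(g)=\ell_K(T)$. Choose $H$ satisfying the conclusion of Proposition 1.2, and put $W=TH^\perp$. If $y\in K^\circ\cap W^\perp$, then $T^{\mathsf T}y\in L\cap H$, so $|T^{\mathsf T}y|\le C_1/\sqrt{b+1}$. The polar of $K^\circ\cap W^\perp$ is $K+W$. □

The next lemma serves only to replace $\log n$ by $\log(2n/(s+1))$ in Theorem 2.4. Its proof is Milman's iteration [Mil88] with the $\ell$-ellipsoid of Figiel and Tomczak-Jaegermann [FT79]. Dadush and Vempala [DV13] have also used this iteration algorithmically.

LEMMA 2.3. *Given $K$ and an integer $1\le q\le n$, a randomized oracle-polynomial-time algorithm produces, with probability at least $0.9$, a subspace $F_0$ of codimension at most $q-1$, an oracle for a body $K'$, and a number $\kappa\le C\log(2n/q)$ admissible for $K'$, such that*

$$K\cap F_0\subset K'\subset K+W$$

*for some subspace $W$ with $\dim W\le q-1$.*

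*Proof.* Put $K_0=K$, and define

$$\kappa_0=C_0\log(2\sqrt n),\qquad \kappa_{i+1}=C_0\log(10C_1^2\kappa_i^2\,n/q).$$

All these numbers are at least 2, and $\kappa_0$ is admissible for $K_0$ by John's theorem. Suppose that $\kappa_i$ is admissible for $K_i$. If $\kappa_{i+1}>\kappa_i/2$, then $\kappa_i\le C\log(2n/q)$, and we stop with $K'=K_i$ and $\kappa=\kappa_i$. Otherwise we construct $K_{i+1}$.

Apply Lemma 2.1 to $K_i$ with $\varepsilon=1/(10n)$, and maximize $\log\det T$ over $T\succ0$ with $\hat\ell(T)\le1$. After rescaling, we have $T\succ0$ with $\ell_{K_i}(T)\le1$ whose determinant is at least half the largest possible. By polar decomposition, this comparison extends to nonsymmetric matrices.

If $\ell_{K_i}(A)\le1$, choose an orthogonal $O$ with $X=T^{-1}AO\succeq0$. Then

$$1+\frac{\operatorname{tr}(T^{-1}A)}n\le\det\Big(I+\frac Xn\Big)=\frac{\det(T+AO/n)}{\det T}\le2\Big(1+\frac1n\Big)^n<6 .$$

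Admissibility now gives $\ell_{K_i^\circ}(T^{-1})\le5\kappa_in$.

Let $b_i=\lfloor q/\kappa_i\rfloor$, and define

$$E^-=\frac{\sqrt{b_i+1}}{C_1}\,T\mathbb B,\qquad E^+=\frac{5C_1\kappa_in}{\sqrt{b_i+1}}\,T\mathbb B,$$

$$K_{i+1}=\operatorname{conv}\big((K_i\cap E^+)\cup E^-\big).$$

Proposition 1.2, applied to $T^{-1}K_i$, supplies a subspace $G_i$ of codimension $b_i$ with $K_i\cap G_i\subset E^+$. Lemma 2.2 gives $E^-\subset K_i+V_i$ with $\dim V_i\le b_i$. Thus

$$K_i\cap G_i\subset K_{i+1}\subset K_i+V_i .$$

Since $E^-\subset K_{i+1}\subset E^+$ and $b_i+1\ge q/\kappa_i$, the number $\kappa_{i+1}$ is admissible for $K_{i+1}$.

The $\kappa_i$ at least halve in each step performed, so $\sum b_i<q$. Take $F_0=\bigcap G_i$ and $W=\sum V_i$. The nonzero $b_i$ at least double, so the choices of the $G_i$ fail with total probability at most $0.02$. The sampling failures can be made equally unlikely.

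It remains to evaluate the norm of $K'$. We have

$$\|x\|_{K_{i+1}}=\min_z\big\{\max(\|x-z\|_{K_i},\|x-z\|_{E^+})+\|z\|_{E^-}\big\}.$$

Repeated substitution gives a single convex minimization, with one auxiliary vector for each of the $O(\log n)$ steps. Each step changes the norm by a factor at most polynomial in $n$. Hence the oracle runs in polynomial time. □

**§2.B. A randomized algorithm for sections.**

THEOREM 2.4. *For every body and all $0\le s<j\le n$, the radii $D_j$ and $W_j$ can be approximated with slack $s$, in randomized oracle-polynomial time, within the factor*

$$C\sqrt{\frac n{s+1}}\;\log\frac{2n}{s+1}.$$

*The algorithm also finds a $(j-s)$-dimensional subspace whose value is at least as good as the reported number.*

*Proof.* By Subsection 1.A, we may assume that $K=-K$ and approximate $\gamma=\gamma_j(K)$. Let $F^*$ be an optimal subspace. Put

$$q=\lfloor s/4\rfloor+1,\qquad J=j-(q-1),\qquad p=j-2(q-1),\qquad m=j-3(q-1).$$

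Obtain $K',F_0,\kappa$ from Lemma 2.3, and let $W$ be the subspace occurring there. By Lemma 2.1, with probability $0.99$ we have a computable norm $\hat\ell$ within a factor 2 of $\ell_{(K')^\circ}$.

*The algorithm.* For $\lambda>0$, consider the convex program

$$\text{maximize }\ f(A)=\operatorname{tr}A-\lambda\hat\ell(A)\quad\text{subject to}\quad0\preceq A\preceq I.\tag{2}$$

Find a feasible $A$ within $1/4$ of the optimum. Let $a_1\ge\dots\ge a_n$ be its eigenvalues, and put

$$\mu(A)=\max_{m\le i\le n}a_i\sqrt{i-m+1}.$$

Do this for every power of two $\lambda$ between $\sqrt q/(8C_1\kappa\overline R)$ and $\sqrt q/(4C_1\kappa\underline r)$. Among the resulting matrices with $\mu(A)>0$, keep one that minimizes $\hat\ell(A)/\mu(A)$.

Let $i$ attain $\mu(A)$, and let $G$ be spanned by the first $i$ eigenvectors of $A$. Choose a random $m$-dimensional subspace $H\subset G$, and put $F=\{x\in G:Ax\in H\}$. The set $L=A(K'\cap G)$ satisfies

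$$\mathbb Eh_L(g)\le\ell_{(K')^\circ}(A)\le2\hat\ell(A).$$

Moreover $|Ax|\ge a_i|x|$ on $G$. Proposition 1.2 therefore shows that, with probability at least $0.99$,

$$R(K\cap F_0\cap F)\le R(K'\cap F)\le U:=2C_1\hat\ell(A)/\mu(A).$$

We have $\dim(F_0\cap F)\ge j-4(q-1)\ge j-s$. Output $U$ and any $(j-s)$-dimensional subspace of $F_0\cap F$. The total failure probability is below $1/4$.

It remains to bound $U$. Put $\beta=2C_1\kappa\lambda\gamma$. Since $\underline r\le\gamma\le\overline R$, one of the values of $\lambda$ tried satisfies

$$\sqrt q/4\le\beta\le\sqrt q/2.$$

Fix this $\lambda$, and let $A$ now denote the matrix found for it.

*The dual solution.* Let $\mathcal T$ consist of the matrices $T$ such that $\operatorname{tr}(T^{\mathsf T}X)\le\lambda\hat\ell(X)$ for all matrices $X$. Write $Z_T=I-(T+T^{\mathsf T})/2$. For symmetric $X$ we have $f(X)=\min_{T\in\mathcal T}\operatorname{tr}(Z_TX)$. By the minimax theorem, some $T\in\mathcal T$ satisfies

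$$\max f=\operatorname{tr}Z_+,$$

where $Z_+$ is the positive part of $Z=Z_T$. By (1), $\ell_{K'}(T)\le2\kappa\lambda$.

Let $\tau_1\le\dots\le\tau_n$ be the singular values of $T$. We claim that

$$\tau_{J-h+1}\le\beta/\sqrt h\qquad(1\le h\le J).\tag{3}$$

Put $k=J-h+1$. The set $T\mathbb B$ contains a centred ball of radius $\tau_k$ in a subspace of dimension $n-k+1$. This subspace meets $F^*$ in a subspace $H'$ of dimension at least $j-k+1=q+h-1$. Lemma 2.2 gives a subspace $W'$ with $\dim W'\le h-1$ such that

$$\rho\,(\mathbb B\cap H')\subset K'+W'\subset K+W+W',\qquad\rho=\frac{\sqrt h\,\tau_k}{2C_1\kappa\lambda}.$$

Now $\dim(W+W')<\dim H'$. Apply Proposition 1.3 in the norm of $K$, and scale the resulting $x\in H'$ so that $|x|=\rho$. Its distance from $W+W'$ is at most 1, so $x\in K\cap F^*$. Hence $\rho\le\gamma$, which is (3).

*The primal solution.* On some $k$-dimensional subspace we have $x^{\mathsf T}Tx\le\tau_k|x|^2$. So the $k$th largest eigenvalue of $Z$ is at least $1-\tau_k$. With (3), this has two consequences. The first is

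$$\max f\ge\sum_{h=1}^J\Big(1-\frac\beta{\sqrt h}\Big)\ge J-\sqrt{qn}.\tag{4}$$

The second, obtained with $h=q$, is that $Z_+\succeq\Pi/2$ for an orthogonal projection $\Pi$ of rank $p$. Near-optimality of $A$ gives

$$\operatorname{tr}Z_+-\tfrac14\le f(A)\le\operatorname{tr}(ZA)\le\operatorname{tr}(Z_+A).$$

Since $I-A\succeq0$, it follows that $\operatorname{tr}(\Pi(I-A)\Pi)\le1/2$. Thus $x^{\mathsf T}Ax\ge|x|^2/2$ on the range of $\Pi$, and $a_p\ge1/2$. Consequently

$$\mu(A)\ge\sqrt q/2.\tag{5}$$

The definition of $\mu$ gives $\operatorname{tr}A\le m-1+2\mu(A)\sqrt n$. Together with (4) and (5), this yields

$$\lambda\hat\ell(A)=\operatorname{tr}A-f(A)\le2\mu(A)\sqrt n+\sqrt{qn}+\tfrac14\le5\mu(A)\sqrt n .$$

Therefore

$$U\le10C_1\sqrt n/\lambda\le80C_1^2\,\kappa\sqrt{n/q}\;\gamma .$$

Since $q\ge(s+1)/4$ and $\kappa\le C\log(2n/q)$, the theorem follows. □

**§2.C. Limits of randomized approximation.** All our lower bounds use 0-symmetric bodies between $\mathbb B/n$ and $n\mathbb B$. They hold for an oracle that answers a query $u$ with $h_K(u)$, $h_{K^\circ}(u)$ and a maximizer for each. Such an oracle supplies both optimization and separation, and a bound for $R_j$ or $D_j$ passes by polarity to $r_j$ or $W_j$.

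The answers given for $\mathbb B$ to a unit vector $u$ are valid for every $K$ with $u\in K\cap K^\circ$. We let the oracles below give these answers whenever they are valid.

THEOREM 2.5. *Let $N\ge n$. Suppose that a randomized algorithm makes at most $N$ oracle calls and approximates one of $R_j,r_j,D_j,W_j$ within $\alpha$ with slack $s$. Then*

$$\alpha\ge c\sqrt{\frac n{s+\log N}}.$$

*For $R_j$ and $r_j$ we also have $\alpha\ge c\sqrt{(j-s)/\log N}$.*

*Proof.* It suffices to treat $\varphi=R$ and $\varphi=\gamma$; recall that $\gamma_i\le R_i$. Put $a=j$ if $j\ge n/2$, and $a=n-j+s+1$ otherwise. Thus $a\ge n/2$.

Let $V$ be a random $(s+1)$-dimensional subspace of $\mathbb R^a$, with orthogonal projection $P_V$, and let $\rho=c\sqrt{a/(s+\log N)}$. We may assume that $\rho\ge1$. By concentration on the sphere, a fixed unit vector $u$ satisfies $|P_Vu|\le1/\rho$ with probability at least $1-1/(4N)$. In that event, the answers for $\mathbb B^a$ are valid for

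$$L=\operatorname{conv}\big(\mathbb B^a\cup\rho(\mathbb B^a\cap V)\big)$$

and for $L^\circ$.

If $j\ge n/2$, take

$$K=\mathbb B^a\times\rho\,\mathbb B^{n-j},\qquad K'=L\times\rho\,\mathbb B^{n-j}.$$

Then $\varphi_j(K)\le1$. The body $K'$ contains a centred ball of radius $\rho$ and dimension $n-(j-s)+1$, so $\varphi_{j-s}(K')\ge\rho$.

If $j<n/2$, take

$$K=L^\circ\times\rho^{-1}\mathbb B^{j-s-1},\qquad K'=\mathbb B^a\times\rho^{-1}\mathbb B^{j-s-1}.$$

Projection on $V\times\mathbb R^{j-s-1}$ gives $\varphi_j(K)\le\sqrt2/\rho$. The same dimension count as before gives $\varphi_{j-s}(K')\ge1$.

Run the algorithm on $K$ and $K'$ with the same random choices. A query to a product needs only one query to its first factor, and the run whose first factor is $\mathbb B^a$ is independent of $V$. Hence the runs coincide with probability at least $3/4$. With probability at least $1/4$ they coincide and both succeed. This forces

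$$\alpha\ge\varphi_{j-s}(K')/\varphi_j(K)\ge\rho/\sqrt2.$$

For the last assertion, take a random orthonormal basis $v_1,\dots,v_n$, put $\rho=c\sqrt{n/\log N}$, and compare $\mathbb B$ with

$$K'=\operatorname{conv}(\mathbb B\cup\{\pm\rho v_1,\dots,\pm\rho v_n\}).$$

A union bound over the $nN$ pairs of basis vectors and queries again makes the runs coincide with probability $3/4$. Since $\sum_i|P_Fv_i|^2=\dim F$, we have $R_{j-s}(K')\ge\rho\sqrt{(j-s)/n}$. □

## §3. Deterministic approximation

**§3.A. Principal axes.** The following lemma combines the usual rank-one update for Löwner–John ellipsoids [Kha96] with the test along axes used in [GLS93].

LEMMA 3.1. *For a 0-symmetric body $K$, one can compute in deterministic oracle-polynomial time a matrix $S\in\operatorname{conv}\{xx^{\mathsf T}:x\in K\}$, with eigenvalues $0<\sigma_1^2\le\dots\le\sigma_n^2$ and orthonormal eigenvectors $e_1,\dots,e_n$, such that $h_K(e_i)\le2\sqrt n\,\sigma_i$ for all $i$.*

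*Proof.* Start with $S=\underline r^2I/n$. If an inequality fails, the oracle returns $x\in K$ with $x^{\mathsf T}S^{-1}x>4n$. Replace $S$ by $(nS+xx^{\mathsf T})/(n+1)$. This multiplies the determinant by at least $5/e$. Since $\det S\le\overline R^{2n}$, the number of steps is polynomial. □

THEOREM 3.2. *For every body and every $j$, in deterministic oracle-polynomial time, $R_j$ can be approximated within $O(\sqrt n)$, and $D_j$ and $W_j$ within $O(\sqrt{j(n+1-j)})$.*

*Proof.* We may assume that $K=-K$. Apply Lemma 3.1, and let $E=\operatorname{span}(e_1,\dots,e_j)$. Every $j$-dimensional $F$ satisfies

$$R(K|F)^2\ge\operatorname{tr}(P_FS)\ge\sum_{i\le j}\sigma_i^2,$$

whereas $R(K|E)^2\le4n\sum_{i\le j}\sigma_i^2$. This proves the first assertion.

Since $h_K(u)^2\ge u^{\mathsf T}Su$, we have $S^{1/2}\mathbb B\subset K$. Every $j$-dimensional subspace meets $\operatorname{span}(e_j,\dots,e_n)$ nontrivially. Hence

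$$\sigma_j\le\gamma_j(K)\le R(K\cap E)\le2\sqrt{nj}\,\sigma_j.$$

Now put $k=n+1-j$, and apply the lemma to $K^\circ$ instead. On the $j$-dimensional space $\operatorname{span}(e_k,\dots,e_n)$ we then have $\|x\|_K\ge\sigma_k|x|$. On $\operatorname{span}(e_1,\dots,e_k)$, which meets every $j$-dimensional subspace nontrivially, we have $\|x\|_K\le2\sqrt{nk}\,\sigma_k|x|$. Thus

$$\frac1{2\sqrt{nk}\,\sigma_k}\le\gamma_j(K)\le\frac1{\sigma_k}.$$

Use the better of the two estimates, noting that $n\min(j,k)\le2jk$. □

**§3.B. Inner radii.** Without symmetry, the centre of the ball must be found along with its direction. A convex program will produce many chords with a common midpoint, from which we select a cross-polytope. Either this supplies all the missing dimensions at once, or it supplies a fixed fraction of them with a larger radius.

LEMMA 3.3. *Suppose that a body $K$ contains an $h$-dimensional ball of radius $t$ parallel to a subspace $V$. Given $h,t,V$, a deterministic oracle-polynomial-time algorithm finds a ball in $K$, parallel to $V$, that has either*

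(a) *dimension $h$ and radius $t/(64\sqrt n)$, or*

(b) *dimension between $h/16$ and $h$, and radius $t/(128\sqrt h)$.*

*Proof.* Let $\xi_1,\dots,\xi_M\in\{\pm1\}^n$ be a four-wise independent sample space with $M=O(n^2)$ [ABI86], and let $\mathbb E$ denote the average over $i$. Over $x\in\mathbb R^n$ and $z_1,\dots,z_M\in V$, maximize $\mathbb E\langle z_i,\xi_i\rangle$ subject to

$$x\pm\frac t{4\sqrt h}z_i\in K\quad(1\le i\le M),\qquad\Sigma:=\mathbb E\,z_iz_i^{\mathsf T}\preceq I.$$

These constraints define a well-bounded convex body.

Let $P$ be the projection on the direction space of the assumed ball. Then $\mathbb E|P\xi_i|^2=h$ and $\mathbb E|P\xi_i|^4\le3h^2$. Take $x$ to be the centre of the ball. Put $z_i=P\xi_i$ if $|P\xi_i|^2\le16h$, and $z_i=0$ otherwise. This solution is feasible, with value at least $h-3h^2/(16h)=13h/16$. We can therefore compute a feasible solution of value at least $3h/4$.

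For the computed solution, let $1\ge\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$. The Cauchy–Schwarz inequality, applied in an eigenbasis, gives

$$\sum_a\sqrt{\lambda_a}\ge3h/4.\tag{6}$$

Suppose that $\theta_p=\sum_{a\ge p}\lambda_a$ is positive. We claim that $k=\max(1,\lfloor p/4\rfloor)$ of the $z_i$ can be selected with Gram matrix $\succeq(\theta_p/4)I$. If $p<4$, take a longest $z_i$. Otherwise, let $Q$ be the contraction, diagonal in the eigenbasis, for which $Y=Q\Sigma Q$ has eigenvalues $\min(\lambda_a,\lambda_p)$. Then $\operatorname{tr}Y\ge\max(\theta_p,\,p\|Y\|)$. Apply Proposition 1.4 to the vectors $Qz_i$. Removing $Q$ can only increase their Gram matrix, and the claim follows.

The selected chords span a cross-polytope in $K$, which contains a $k$-dimensional ball of radius

$$\frac t{4\sqrt h}\sqrt{\frac{\theta_p}{4k}}.\tag{7}$$

If $\sum_{a\ge4h}\sqrt{\lambda_a}\ge h/8$, take $p=4h$. Then $k=h$ and $\theta_p\ge h^2/(64n)$, so (7) gives (a).

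Otherwise take $p=\lfloor h/2\rfloor+1$. By (6), $\sum_{p\le a<4h}\sqrt{\lambda_a}\ge h/8$, whence $\theta_p\ge h/256$. Since $h/16\le k\le h$, (7) gives (b). □

THEOREM 3.4. *For every body $K$ and every $j$, a deterministic oracle-polynomial-time algorithm finds a $j$-dimensional ball in $K$ of radius at least $c\,r_j(K)/\sqrt n$.*

*Proof.* Suppose first that we know a number $t$ with $r_j(K)/2\le t\le r_j(K)$. Start with $h=j$ and $V=\mathbb R^n$, and apply Lemma 3.3. If the ball obtained has direction space $E$, replace $V$ by $V\cap E^\perp$ and $h$ by $h-\dim E$. A central section of the original ball shows that the hypothesis of the lemma persists. Repeat until $h=0$.

We obtain balls of radii $\rho_1,\rho_2,\dots$ in mutually orthogonal flats of total dimension $j$. Define $\rho$ by $1/\rho=\sum_i1/\rho_i$. The Minkowski combination of these balls with weights $\rho/\rho_i$ lies in $K$ and contains a $j$-dimensional ball of radius $\rho$. Case (a) occurs at most once, and case (b) multiplies $h$ by at most $15/16$. Hence

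$$\frac t\rho\le64\sqrt n+128\sqrt j\sum_{i\ge0}(15/16)^{i/2}\le C\sqrt n .$$

In general, try each power of two between $\underline r/2$ and $\overline R$ as $t$. Discard a run if one of its programs fails to reach the value $3h/4$. Every completed run yields a ball in $K$, and we return the largest. □

**§3.C. Limits of deterministic approximation.** Against a deterministic algorithm, the body may be chosen after all the queries are known, as in [BF87]. For sections of intermediate dimension, this freedom moves the answer far in both directions.

THEOREM 3.5. *Let $N\ge n$. If a deterministic algorithm makes at most $N$ oracle calls and approximates $D_j$ or $W_j$ within $\alpha$ with slack $s$, then*

$$\alpha\ge c\,\frac{\sqrt{(j-s)(n+1-j)}}{\log N}.$$

*Proof.* It suffices to treat $\gamma_j$. Run the algorithm on $\mathbb B$. Let $u_1,\dots,u_M$, with $M\le2N$, be the normalized queries together with the coordinate vectors. Put $P=\operatorname{conv}\{\pm u_i\}$. All the answers are valid both for $P$ and for $P^\circ$, so

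$$\gamma_{j-s}(P^\circ)\le U\le\alpha\,\gamma_j(P).$$

Since $\mathbb Eh_P(g)\le\sqrt{2\log(2M)}$, Proposition 1.2 gives

$$\gamma_j(P)\le C\sqrt{\frac{\log N}{n+1-j}}.$$

If $g$ is a standard Gaussian vector in a subspace $F$ of dimension $j-s$, then

$$c\sqrt{j-s}\le\mathbb E|g|\le R(P^\circ\cap F)\;\mathbb E\max_i|\langle g,u_i\rangle|\le R(P^\circ\cap F)\sqrt{2\log(2M)}.$$

Thus $\gamma_{j-s}(P^\circ)\ge c\sqrt{(j-s)/\log N}$, and the theorem follows. □

## §4. The two kinds of algorithm compared

With $s=0$, Theorems 2.4, 2.5, 3.2, 3.4 and 3.5 give Table 1. For $D_j$ and $W_j$, the advantage of randomization is therefore $\sqrt{\min(j,n+1-j)}$, up to logarithms. It disappears at the two indices studied in [BGK+01] and is greatest halfway between them.

COROLLARY 4.1. *Let $j=\lceil n/2\rceil$, with $n$ sufficiently large.*

(a) *A randomized oracle-polynomial-time algorithm approximates $D_j$ within $O(\sqrt n\log n)$. A deterministic algorithm needs $\exp(\Omega(\sqrt n/\log n))$ oracle calls to do so.*

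(b) *With slack $\lfloor n/4\rfloor$, a randomized oracle-polynomial-time algorithm approximates $D_j$ within a constant factor. A deterministic algorithm needs $\exp(\Omega(n))$ oracle calls to do so.*

(c) *With the same slack, every randomized oracle-polynomial-time algorithm for $R_j$ or $r_j$ has factor $\Omega(\sqrt{n/\log n})$.*

Informally, the difference comes from what can be hidden from an algorithm. A few long spikes escape random queries as easily as deterministic ones. They suffice to enlarge every projection of high dimension, but a section of intermediate dimension can avoid them. The body $P^\circ$ of Theorem 3.5 has no small section because it is long in most directions. A random query detects this at once, whereas a deterministic algorithm may only ever examine the exceptional directions.

The logarithmic gaps in Table 1 remain open, as do the corresponding questions for $l_p$ norms with $p\ne2$.
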